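# Budgeted Appliance Scheduling without Enumerating Time Slots: The Role of the Interaction Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dynamic programming (DP) for appliance scheduling with time lags and one resource budget takes time polynomial in the number of time slots when the interaction graph has bounded treewidth. This paper asks when that number can be replaced by its logarithm. Costs are piecewise affine, resource consumptions are piecewise constant integers, and polynomial dependence on the budget value is allowed. The replacement is possible on lines. It is impossible on trees unless FPT = W[1]. Under the same assumption two classifications are proved. With one-sided lags, a minor-closed class of graphs admits the replacement exactly when it excludes a chain of triangles. This covers bounded feedback vertex sets, but not treewidth two. With arbitrary lags, a class closed under subgraphs and under insertion and suppression of degree-two nodes admits it exactly when its paths contain boundedly many branch nodes. At treewidth four the problem is NP-hard even for one-sided lags and a cardinality budget.**

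## I. Introduction

### A. Problem Statement

The subject of this paper is the appliance scheduling problem of Sou, Sandberg and Johansson [1]:

$$\begin{aligned}\underset{t_1,\ldots,t_n\in C}{\text{minimize}}\quad&\sum_{j=1}^n f_j(t_j)\\ \text{subject to}\quad& l_{ij}\le t_j-t_i\le u_{ij},\quad \{i,j\}\in E(H),\\ &\sum_{j=1}^n g_j(t_j)\le b.\end{aligned}\tag{1}$$

The interaction graph $H$ is simple, and every edge has at least one finite bound. An edge is a *window* if $-\infty<l_{ij}<u_{ij}<\infty$. An instance is *one-sided* if every edge has exactly one finite bound, of either sign.

The time grid $C=\{-U,\ldots,U\}$, with $U\ge1$, is not listed explicitly. Instead, each variable has a list of disjoint integer intervals, called its *pieces*, and must take its value in one of them. On each piece $f_j$ is affine and $g_j$ is a nonnegative constant. The total number of pieces is $N\ge n$. All finite data are integers written in binary. Difference constraints are totally unimodular, so allowing real times within the pieces does not change the optimal value.

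An algorithm is called *grid-free* if it solves (1) exactly in time polynomial in $b$ and the input length. Its dependence on $|C|$ is then polylogarithmic. Polynomial dependence on $b$ is allowed because (1) contains the knapsack problem.

Paths are always simple. A *branch node* is a node of degree at least three. A *comb* is a path, called the spine, with one pendant node attached to each of its nodes. The *triangle chain* $\Delta_\ell$ is obtained from a path with $\ell$ edges by adding, for each edge, a new node adjacent to its two ends.

### B. Motivations

In [1], serial DP is extended from lines to trees. General graphs are treated by enumerating the values of a feedback vertex set, at a cost proportional to $(b+1)^2|C|^{k+2}$ for a set of size $k$. Case studies there suggest that this method and nonserial DP [2], whose cost is governed by treewidth, perform alike. Remark 1 and the conclusions of [1] point out that the bounds are not polynomial in the problem size, since the quantization may be exponentially fine.

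For time, this dependence looks avoidable. A tariff has few breakpoints however finely the start times are resolved. Without a budget, (1) is a minimum cut problem on an explicit grid [3], and no grid is needed for piecewise constant costs [4] or for a fixed sequence of tasks [5]. The question is which interaction graphs retain this property under a budget.

Bounded treewidth is known to be insufficient for some continuous problems, such as box-constrained quadratic programming [6]. The mechanism here is different. For every fixed $b$, problem (1) is polynomially solvable on all graphs (Appendix B), so any hardness must come from the budget.

### C. Contributions of the Paper

The results are summarized below. The positive results are unconditional.

| Lags | Interaction graphs | Grid-free algorithm |
|---|---|---|
| arbitrary | disjoint lines and cycles | exists (Corollary 1) |
| arbitrary | trees of maximum degree three | none unless FPT = W[1] (Theorem 2) |
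| one-sided | bounded feedback vertex set | exists (Corollary 1) |
| one-sided | treewidth two | none unless FPT = W[1] (Theorem 3) |
| one-sided | treewidth four | none unless P = NP (Theorem 5) |

Under these assumptions, both comparisons made in [1] change once time is encoded in binary. Trees become harder than lines. For one-sided lags, a small feedback vertex set guarantees tractability and small treewidth does not.

Theorems 3 and 4 locate the boundary, assuming FPT ≠ W[1]. Theorem 3 classifies all minor-closed classes for one-sided lags. Theorem 4 treats arbitrary lags, for classes closed under subgraphs and under insertion and suppression of degree-two nodes.

Several earlier ideas are used. Lemma 1 extends the counting of convex intervals in [5] to a budget. The crossed ladder in Theorem 5 is modeled on Zadeh's network [7], and the use of two perturbed copies to encode Partition follows Disser and Skutella [8]. Theorem 3 relies on the excluded ladder theorem [9].

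## II. Dynamic Programming with a Reduced Time Grid

This section computes small sets $C_v\subseteq C$ that contain an optimal schedule. The sets depend on the costs and the budget as well as on the lags.

Cutting a path of $H$ at its interior branch nodes divides it into *segments*. Every interior node of a segment has degree two in $H$. Let $\omega$ be the largest number of segments containing a window on any one path. Let $\pi$ be the number of directed paths in $H$, including single nodes.

Consider a segment $v_0,\ldots,v_h$, with constraints written as $l_i\le t_{v_i}-t_{v_{i-1}}\le u_i$, and fix a start time $\theta\in C$. For $x,y\in C$ and $0\le s\le b$, put $\Phi_1(x,s)=0$ if $s=0$ and $l_1\le x-\theta\le u_1$, and $\Phi_1(x,s)=\infty$ otherwise. Define

$$\begin{aligned}\Psi_i(y,s)&=f_{v_i}(y)+\Phi_i\big(y,s-g_{v_i}(y)\big),\\ \Phi_{i+1}(x,s)&=\min\{\Psi_i(y,s):\ l_{i+1}\le x-y\le u_{i+1}\}.\end{aligned}\tag{2}$$

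A value is $\infty$ if $y$ lies in no piece, a resource argument is negative, or the minimum is over an empty set. Thus $\Phi_h(x,s)$ is the least cost of the interior nodes when the end times are $\theta$ and $x$ and the interior consumes exactly $s$.

Lemma 1 below divides the finite parts of $\Phi_h(\cdot,s)$, $0\le s\le b$, into a small number of affine parts. Let $\Gamma(\theta)$ be the set of their endpoints. The procedure is as follows.

**step 0 (removing ties):** Put $\Lambda=4U+1$. Replace each $f_j(t)$ by $\Lambda^nf_j(t)+\Lambda^{j-1}t$. These costs are used in the rest of the section.

**step 1 (starting values):** List all directed paths of $H$. For each path, let $\Theta$ be the set of piece endpoints of its first node.

**step 2 (propagation):** For each path, process its segments in order.

- If the segment has no window, each of its edges has a single finite bound value. Add the sum of these values to every member of $\Theta$, and discard the results outside $C$.
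- Otherwise replace $\Theta$ by $\bigcup_{\theta\in\Theta}\Gamma(\theta)$.

Insert the final members of $\Theta$ into $C_v$, where $v$ is the last node of the path.

**step 3 (discrete DP):** Solve (1) with each $t_v$ restricted to $C_v$.

The first lemma shows that (2) can be evaluated without visiting the time slots. The key fact is that an interior node moves parts of the value function between budget levels but never copies them.

*Lemma 1:* The finite parts of the functions $\Phi_h(\cdot,s)$, $0\le s\le b$, can be divided into at most $nN(b+1)$ affine parts in total. Such a division can be computed in time polynomial in $b$ and the input length.

*Proof:* Each function in (2) is represented by *runs*. A run is a pair $(J,s)$, where $J$ is an integer interval on which the function at level $s$ is convex and piecewise affine with integer breakpoints. The runs at one level are disjoint and cover its finite domain. It is shown by induction that every run of $\Phi_i$ has at most $i$ affine parts. The function $\Phi_1$ needs at most one run, with one part.

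Suppose $v_i$ has $N_i$ pieces. At a level with $R$ runs, at most $R+N_i$ intersections of a run with a piece are nonempty. On each intersection $f_{v_i}$ is affine and $g_{v_i}$ is constant, so it yields at most one run of $\Psi_i$. The new runs at any one level are disjoint, because each $y$ belongs to at most one piece. Hence $\Psi_i$ has at most $(b+1)N_i$ more runs than $\Phi_i$.

Now fix $s$ and write $l,u$ for $l_{i+1},u_{i+1}$. Where $\Phi_{i+1}(x,s)$ is finite, let $\mu(x)$ be the smallest minimizer in (2). The map $\mu$ is nondecreasing. Indeed, suppose $x<x'$ and $\mu(x')<\mu(x)$. Then

$$x-u\le x'-u\le\mu(x')<\mu(x)\le x-l\le x'-l.$$

Both minimizers are therefore admissible for both $x$ and $x'$. They have equal values, which contradicts the choice of $\mu(x)$.

The set of $x$ whose admissible interval meets a given run $J$ is an interval. By monotonicity, so is $\{x:\mu(x)\in J\}$. On this set the minimization can be restricted to $J$. For a convex function, the minimization shifts the part to the left of a minimizing breakpoint by $l$, shifts the part to its right by $u$, and inserts a constant part between them. A part shifted by an infinite amount disappears. Thus each run of $\Psi_i$ yields at most one run of $\Phi_{i+1}$, with at most one more affine part.

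Summing over $i$ gives at most $N(b+1)$ runs, each with at most $n$ parts. Each step is computed by intersecting intervals and taking the lower envelope of polynomially many affine parts, with ties assigned to the leftmost run. Slopes are sums of input slopes, endpoints lie in $C$, and values are sums of at most $n$ costs. All numbers therefore have polynomial length. ■

The perturbation in **step 0** has the following property. If $e_0,\ldots,e_n$ are integers with $|e_j|\le4U$ for $j\ge1$, then

$$\Lambda^ne_0+\sum_{j=1}^n\Lambda^{j-1}e_j=0\quad\Longrightarrow\quad e_0=\cdots=e_n=0.\tag{3}$$

To see this, note that the sum over $j$ has absolute value below $\Lambda^n$, so $e_0=0$. The first nonzero $e_j$ would then be divisible by $\Lambda$, which is impossible. It follows from (3) and the same bound that a feasible instance has a unique perturbed optimum $t^\star$, which is also optimal for the original costs.

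Call an edge *tight* if $t^\star$ attains one of its bounds.

*Lemma 2:* Every node is the last node of a path of tight edges whose first node is scheduled at a piece endpoint.

*Proof:* Otherwise, some component of the graph of tight edges has all its times strictly inside their pieces. Shift this component by $+1$ or by $-1$. Both schedules are feasible, since the consumptions are unchanged and every edge leaving the component has slack at least one. Their mean cost equals that of $t^\star$, contradicting uniqueness. ■

*Lemma 3:* If all edges of a segment $v_0,\ldots,v_h$ are tight, then $t^\star_{v_h}\in\Gamma(t^\star_{v_0})$.

*Proof:* Put $\theta=t^\star_{v_0}$ and $x=t^\star_{v_h}$, and let $s$ be the interior consumption of $t^\star$. Interior nodes have no neighbors outside the segment. Hence the interior cost of $t^\star$ is $\Phi_h(x,s)$.

If $x\notin\Gamma(\theta)$, then $\Phi_h(x-1,s)+\Phi_h(x+1,s)=2\Phi_h(x,s)$. Let $t^-$ and $t^+$ attain the two values on the left. By (3), $t^-+t^+=2t^\star$ at all interior nodes, and this also holds at the two ends. Every increment of $t^\star$ lies at a bound and is the mean of two feasible increments, so it equals both. Adding the increments gives $x-1=x$, a contradiction. ■

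*Theorem 1:* Let

$$q=2N\pi\,\big(2nN(b+1)\big)^{\omega}.$$

**Steps 0–2** take time polynomial in $q$, $b$ and the input length, and produce sets with $|C_v|\le q$. If (1) is feasible, an optimal schedule has $t_v\in C_v$ for all $v$. Consequently, a grid-free algorithm exists on every class of instances with bounded treewidth, bounded $\omega$, and $\pi$ polynomial in $n$.

*Proof:* The paths can be listed by depth-first search. Each starts with at most $2N$ values. By Lemma 1, a segment with a window multiplies their number by at most $2nN(b+1)$, and other segments do not increase it. This gives the size and time bounds. Applying Lemma 3 along the path of Lemma 2 shows that $t^\star_v\in C_v$.

For bounded treewidth $w$, a tree decomposition is found in linear time [10]. In **step 3**, use nonserial DP with tables indexed by the values in a bag and the resource consumed. It takes $q^{w+1}(b+1)^2$ times a polynomial in the input length. ■

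*Corollary 1:* A grid-free algorithm exists (a) for arbitrary lags on disjoint unions of lines and cycles, and (b) for one-sided instances with a feedback vertex set of any fixed size $k$.

*Proof:* In (a), $\omega\le1$, $\pi\le2n^2$, and the treewidth is at most two. In (b), $\omega=0$ and the treewidth is at most $k+1$. A path consists of at most $k$ feedback nodes and $k+1$ paths in a forest, each determined by its ends. Hence $\pi\le(n+1)^{3k+2}$. ■

In case (b), **step 3** can be carried out by the enumeration method of [1] itself.

## III. Scheduling with Tree Interaction Graph

The extension from lines to trees fails for grid-free algorithms. In the $K$-SUM problem, the input consists of nonempty integer sets $A_1,\ldots,A_K$ and a target $\tau$, and the question is whether $\tau\in A_1+\cdots+A_K$. This problem is W[1]-hard with parameter $K$ [11], [12].

The reduction uses the budget only to select one element from each set. The selected numbers are added by the time variables, so the budget is independent of their sizes and of the sizes of the sets.

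*Theorem 2:* $K$-SUM reduces in polynomial time to (1) on a comb, with at most two pieces per variable and $b<(K^2+1)2^K$. Hence a grid-free algorithm for combs would imply FPT = W[1].

*Proof:* Translate the sets and the target so that $\min A_j=0$ for all $j$. Put $S=\sum_j\max A_j$. It may be assumed that $0\le\tau\le S$. Define

$$w_j=K2^K+2^{j-1},\qquad b=\sum_{j=1}^Kw_j,\qquad M=2SK+1.$$

For a set $A_j=\{0=a_0<\cdots<a_m\}$, construct a block of spine variables $y_0,\ldots,y_m\in[0,S]$, with cost $y_0+y_m$ and constraints

$$0\le y_h-y_{h-1}\le a_h-a_{h-1},\qquad h=1,\ldots,m.$$

Attach to each $y_i$ a pendant variable $z_i\le y_i$ with two pieces:

- The *inactive* piece is $\{-1\}$, with zero cost and zero consumption.
- The *active* piece is $[0,S]$, with cost $a_i-2z_i-Mw_j$ and consumption $w_j$.

Spine variables consume nothing. Join consecutive blocks by an equality constraint between the last spine variable of one and the first of the next. Fix the first variable of the whole spine at $0$ and the last at $\tau$. The claim is that the optimum is at most $-Mb$ exactly when the $K$-SUM instance is positive.

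At most $K$ pendant variables are active, since $(K+1)K2^K>b$. If the total consumption is below $b$, the cost is therefore at least $-M(b-1)-2SK>-Mb$.

Suppose the consumption equals $b$. Any $K-1$ active variables consume at most $(K-1)(K2^K+2^{K-1})<b$, so exactly $K$ are active. Their terms $2^{j-1}$ sum to $2^K-1$, which has $K$ nonzero binary digits. These terms must be distinct, so each block has exactly one active variable.

Let $z_i$ be the active variable of a block, and put $\delta_h=y_h-y_{h-1}$. Apart from the constant $-Mw_j$, the cost of the block is

$$y_0+y_m+a_i-2z_i=2(y_i-z_i)+\sum_{h\le i}(a_h-a_{h-1}-\delta_h)+\sum_{h>i}\delta_h.\tag{4}$$

Every term on the right is nonnegative. A total cost of at most $-Mb$ forces all of them to vanish, and then $y_m-y_0=a_i$. Summing over the blocks expresses $\tau$ as a member of $A_1+\cdots+A_K$. Conversely, any such expression gives a feasible schedule in which all terms of (4) vanish. ■

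*Remark 1:* Split $m$ Subset Sum items into about $\sqrt m$ equal groups, and let $A_j$ list the subset sums of group $j$. By Theorem 2, a grid-free algorithm for combs would solve Subset Sum in $2^{O(\sqrt m)}$ times a polynomial in the input length.

## IV. Scheduling with Arbitrary Interaction Graph

A constraint $l\le t_j-t_i\le u$ with two finite bounds can be replaced by

$$t_j-t_i\ge l,\qquad a\ge t_j,\qquad t_i-a\ge-u,\tag{5}$$

where $a\in C$ is a new variable with no cost and no consumption. The edge becomes a triangle of one-sided constraints. The next theorem shows that chains of such triangles are the only obstruction for one-sided lags.

*Theorem 3:* Let $\mathcal G$ be a minor-closed class of graphs. If $\Delta_\ell\notin\mathcal G$ for some $\ell$, then one-sided instances on $\mathcal G$ have a grid-free algorithm. Otherwise they have none, unless FPT = W[1]. The second case includes the graphs of treewidth at most two.

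*Proof:* Suppose $\Delta_\ell\notin\mathcal G$. Excluding a planar minor bounds the treewidth [13]. Lemma 4 in Appendix A shows that $\pi$ is polynomial in $n$. Since $\omega=0$, Theorem 1 applies.

Otherwise, apply (5) to every spine edge in Theorem 2. If the spine has $m$ nodes, the resulting graph is a minor of $\Delta_{2m-1}$: contract the path edge of every odd-numbered triangle, which leaves a pendant node. Thus the hard instances lie in $\mathcal G$. Finally, triangle chains have treewidth two. ■

For arbitrary lags, let $\rho(H)$ be the largest number of branch nodes on a path of $H$. The closure assumption in the next theorem says that membership in the class does not depend on the number of tasks in a serial chain.

*Theorem 4:* If $\rho$ is bounded on a class $\mathcal G$, then (1) has a grid-free algorithm on $\mathcal G$. Suppose instead that $\rho$ is unbounded, and that $\mathcal G$ is closed under taking subgraphs, subdividing edges and suppressing degree-two nodes. Then there is none, unless FPT = W[1].

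*Proof:* Suppose $\rho\le k$ on $\mathcal G$. A path has at most $k+1$ segments, so $\omega\le k+1$. It is determined by the first two nodes of each segment and by its last node, so $\pi\le(n+1)^{2k+3}$.

No graph in $\mathcal G$ contains a subdivision of the comb with $k+3$ spine nodes. This comb has maximum degree three, so it is also excluded as a minor. The treewidth is therefore bounded [13], and Theorem 1 applies.

For the second claim, take a path with $m$ interior branch nodes. At each of them choose an incident edge not on the path, and subdivide the chosen edges twice. Each branch node now has its own neighbor outside the path. Deleting unused parts and suppressing degree-two nodes leaves a comb with $m$ spine nodes. Hence $\mathcal G$ contains all combs, and Theorem 2 applies. ■

The last result assumes only P ≠ NP and uses the simplest possible budget.

*Theorem 5:* Problem (1) is NP-hard for one-sided instances of treewidth at most four, with at most two pieces per variable and all consumptions in $\{0,1\}$.

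*Proof:* The reduction is from Partition. Given positive integers $p_1,\ldots,p_K$, the question is whether $\sum_j\varepsilon_jp_j=0$ for some $\varepsilon\in\{\pm1\}^K$.

*A test for signed sums.* Let $d_1,\ldots,d_K$ be positive integers with $\sum_{i>j}d_i\le d_j/2$ for all $j$, and let $t$ be an integer. Introduce integers $x_j,x'_j$ for $0\le j\le K$ and signs $z_j,z'_j\in\{\pm1\}$ for $1\le j\le K$. Impose $x_0=t$, $x'_0=-t$, $x_K=0$ and, for $j\ge1$,

$$|x_j-x_{j-1}|\le d_j,\qquad|x'_j-x'_{j-1}|\le d_j,\qquad|x_{j-1}|\ge d_j/2.$$

Define $E=\sum_j8^{K-j}E_j$, where

$$E_j=2d_j+2|x_{j-1}|-z_j(2x_{j-1}+x'_j)-z'_j(2x'_{j-1}+x_j).$$

It is claimed that $E\ge0$, and that $E=0$ is attainable exactly when $t=\sum_j\varepsilon_jd_j$ for some signs $\varepsilon_j$.

Put $e_j=x_j+x'_j$. Let $Q_j$ be the sum of the four nonnegative quantities

$$|x_{j-1}|-z_jx_{j-1},\qquad|x_{j-1}|+z'_jx_{j-1},$$
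$$\alpha_j=d_j-z'_j(x_j-x_{j-1}),\qquad\alpha'_j=d_j-z_j(x'_j-x'_{j-1}).$$

Expanding gives

$$E_j=Q_j-(z_j+2z'_j)e_{j-1}\tag{6}$$

and

$$e_j-e_{j-1}=(z_j+z'_j)d_j-z'_j\alpha_j-z_j\alpha'_j.$$

If $z_j=z'_j$, the first two of the four quantities sum to $2|x_{j-1}|\ge d_j$. Thus $|e_j-e_{j-1}|\le2Q_j$ in all cases. Since $e_0=0$, equation (6) yields

$$E\ge\sum_j8^{K-j}\Big(Q_j-6\sum_{i<j}Q_i\Big)\ge\frac17\sum_j8^{K-j}Q_j\ge0.$$

If $E=0$, all $\alpha_j$ vanish, and $x_K=0$ gives $t=-\sum_jz'_jd_j$.

Conversely, suppose $t=\sum_j\varepsilon_jd_j$. Take $x_j=-x'_j=\sum_{i>j}\varepsilon_id_i$ and $z_j=-z'_j=\varepsilon_j$. Then $x_{j-1}$ has sign $\varepsilon_j$ and magnitude at least $d_j/2$. All $Q_j$ and $e_j$ vanish, which proves the claim.

*Encoding Partition.* Put $P=\sum_jp_j$ and $D_j=8^{K-j+1}P$. Use two tests that share the variable $t$, one with $d_j=D_j$ and the other with $d_j=D_j+p_j$. Both sequences satisfy the decay condition, since their tails are at most $D_j/7+D_j/8$. Let $F$ be the sum of the two objectives. Then $F\ge0$, and zero is attainable exactly when

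$$\sum_j(\varepsilon_j-\varepsilon'_j)D_j=\sum_j\varepsilon'_jp_j$$

for some sign vectors $\varepsilon,\varepsilon'$. If they first differ at index $j$, the left side has magnitude at least $2D_j-2D_j/7>P$. Hence they must be equal, and zero is attainable exactly when the Partition instance is positive.

*Using the budget.* In each test, replace $x'_j$ by the variable $y_j=x'_j+t$. Then $y_0=0$ and $|y_j-y_{j-1}|\le d_j$. Identify $x_0$ with $t$, and restrict $t$ and all $x_j,y_j$ to $[-L,L]$, where $L=\sum_j(D_j+p_j)$. The zero-cost solutions above satisfy these bounds. Now

$$E_j=2d_j+2|x_{j-1}|-z_j(2x_{j-1}+y_j)-z'_j(2y_{j-1}+x_j)+(z_j+2z'_j)t.$$

The only products with positive coefficients come from the last term. Their coefficients in $F$ are smaller than $M=8^K$.

Add $4K$ spare signs to the existing $4K$, and let $\Sigma$ be the sum of all $8K$ signs. A sign consumes one unit if it equals $+1$, and nothing else consumes any resource. With $b=4K$, the budget constraint reads $\Sigma\le0$. Use the objective

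$$F-M(t+L)\Sigma.\tag{7}$$

The added term is nonnegative on feasible points. It vanishes when the spare signs are the negatives of the original ones. Hence the minimum of (7) is zero exactly when the Partition instance is positive. After collecting terms, every product in (7) has the form $-czx$, where $c>0$, $z$ is a sign and $|x|\le L$.

*Conversion to (1).* Represent a sign by the variable $Z=Lz$, with pieces $\{-L\}$ and $\{L\}$. Then

$$-czx=c|Z-x|-cL=\min_{a\ge Z,\ a\ge x}c\,(2a-Z-x)-cL.$$

Each product is thus replaced by a new variable $a\in[-L,L]$, two one-sided constraints and separable affine costs. Replace the windows using (5). The condition $|x_{j-1}|\ge d_j/2$ defines two pieces, on each of which $|x_{j-1}|$ is affine. This is a one-sided instance of (1) of polynomial size.

For each test, form a path of bags $\{t,x_{j-1},y_{j-1},x_j,y_j\}$, and join the two paths. Each sign is multiplied by at most three variables, all lying in one of these bags. Attach a bag consisting of the sign and those variables. Every remaining auxiliary variable has two neighbors lying in a common bag, and receives a bag of size three. The width is at most four. ■

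## V. Conclusions

Under a budget, whether time slots can be avoided depends on how the paths of the interaction graph branch. For one-sided lags and minor-closed classes, the boundary is the triangle chain, assuming FPT ≠ W[1]. The feedback vertex set parameter proposed in [1] lies on the tractable side of this boundary, whereas treewidth does not.

Two questions are not settled here. For arbitrary lags, Theorem 4 does not cover every minor-closed class. A basic remaining case is a line with one extra node adjacent to all of its nodes. It is also open whether the problem on trees is NP-hard when $b$ is polynomially bounded.

## Appendix A

*Lemma 4:* For every $\ell$ there is a constant $c$ such that an $n$-node graph with no $\Delta_\ell$ minor has $O(n^c)$ paths.

*Proof:* The following theorem of [9] is used. If a class excludes a fixed ladder, that is, a $2\times m$ grid, as a minor, then its graphs can be colored with a bounded number of colors so that every 2-connected subgraph has a color appearing exactly once.

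The ladder with $2\ell$ rungs has a $\Delta_\ell$ minor. To see this, group the rungs into consecutive pairs, forming $\ell$ disjoint squares. Between consecutive squares, delete the top edge and contract the bottom edge. Then contract the top edge of each square. The coloring theorem therefore applies.

Let $P_k\ge1$ bound the number of paths between two given nodes in any subgraph using at most $k$ colors, with $P_0=1$. In a 2-connected subgraph of this kind, delete a uniquely colored node $v$. A path between two given nodes either avoids $v$, or is determined by at most two neighbors of $v$ and at most two paths avoiding $v$. There are thus at most $2n^2P_{k-1}^2$ such paths.

In a general subgraph, all paths between two given nodes traverse the same sequence of blocks, with the same entry and exit nodes. Each 2-connected block in this sequence contains a cycle through its entry and exit. If there were $\ell$ such blocks, these cycles could be contracted to form $\Delta_\ell$. The other blocks are single edges. One may therefore take $P_k=(2n^2P_{k-1}^2)^\ell$, which is polynomial in $n$ for bounded $k$. ■

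## Appendix B

The following observation shows that an unbounded budget is necessary for the hardness results. It combines standard facts about submodularity [14]. A similar use of submodular minimization to avoid time expansion appears in [15].

*Proposition 1:* On every graph, (1) can be solved in $(N+1)^b$ times a polynomial in the input length.

*Proof:* At most $b$ variables use a piece with positive consumption. Enumerate the choices of these variables and pieces that respect the budget, and restrict all other variables to their zero-consumption pieces. Discard a choice if it leaves a variable with no piece. The budget can now be dropped.

Replace each lag constraint by a penalty equal to $M$ times its violation, where $M>2\sum_j\max|f_j|$. Order the pieces of each variable from left to right. For a vector $p$ of piece indices, let $\psi(p)$ be the least penalized cost with the times in those pieces. It is the value of a linear program with a totally unimodular matrix.

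If $t$ and $t'$ attain $\psi(p)$ and $\psi(p')$, then their coordinatewise minimum and maximum use the pieces $p\wedge p'$ and $p\vee p'$. Separable costs and convex functions of differences are submodular. Hence

$$\psi(p\wedge p')+\psi(p\vee p')\le\psi(p)+\psi(p').$$

A submodular function on an explicitly given product of chains can be minimized in polynomial time, by encoding the product as a ring family [16]. The minimizer satisfies all lags whenever this is possible. The best feasible result over all choices is optimal for (1). ■
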